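# A Short Proof of Root-n Convergence for Manifold Regularized SIR

Claude

*Autonomous unpublished manuscript*

## Abstract

The manifold regularization of Sliced Inverse Regression (SIR) is built from two random matrices, and the main theorem of Bian and Tao says that they converge almost surely at rate root-n. We give a short, self-contained proof based on a single comparison with an average of independent terms. It yields the mean square rate, the almost sure convergence, and a root-n bound that holds for all later sample sizes at once. It needs no covariance expansion and no martingale theory. The same comparison gives the pathwise rate $\sqrt{\log\log n/n}$, and an example shows that the iterated logarithm cannot be removed.

## 1 Introduction

Sliced inverse regression [11] estimates a subspace of the predictors that carries their information about a response. Bian and Tao [2] added a graph Laplacian penalty to its objective. The penalty depends on the sample through two matrices $Q_n$ and $S_n$. Their main result [2, Theorems 3.1 and 3.2] is that both matrices converge almost surely at rate root-n, provided the kernel is bounded and the predictors have a fourth moment.

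This statement needs one correction. The rate is written in [2] as an almost sure $O(n^{-1/2})$, while the proof there establishes a mean square error $O(n^{-1})$. As a bound on individual sample paths, $O(n^{-1/2})$ is false (Section 4). Under the conditions of [2], we prove the mean square rate and the almost sure convergence. We also prove that the largest error from time $n$ onward is $O_P(n^{-1/2})$, and we obtain the best possible pathwise rate.

Several proofs are available for comparison. An earlier convergence result [6] covers the indicator kernel. The proof in [2] splits $Q_n$ in two and expands each covariance over four indices. The shortest existing route we know treats $Q_n$ as a U-statistic, and has three stages. One bounds its variance following Hoeffding [7, 8], shows that it is a reverse martingale following Berk [1], and applies the maximal inequality for reverse submartingales, as in Manole and Ramdas [12, 14]. The usual proof of the pathwise rate requires, in addition, Hoeffding's projection, an estimate of the remainder, and the Hartman–Wintner theorem [5]; see [15, Chapter 5].

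We shorten this route by observing that Hoeffding's averaging over permutations [8] can be carried out on the event that a given time is the last one with a large error. The errors at all sample sizes are then compared with one fixed average of independent terms. No variance of a dependent sum is computed, and no filtration or conditional expectation is introduced. The ingredients are classical: the averaging is Hoeffding's, and splitting by a crossing time goes back to Kolmogorov and Doob. Our contribution is the shorter argument. Apart from convexity and independence, the upper bounds use only the Borel–Cantelli lemma, and that only for the pathwise rate.

Section 2 writes the two matrices as averages over pairs. Section 3 states two lemmas and deduces the theorems. Section 4 gives the example, Section 5 proves the lemmas, and Section 6 is a summary.

## 2 Manifold Regularization for SIR

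Throughout, $x,z,x_1,x_2,\ldots$ are independent vectors in $\mathbb R^p$ with a common distribution $P_X$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix.

### 2.1 The Regularization

Fix a measurable kernel $\phi$. Let $X=[x_1,\ldots,x_n]$ and $W_{ij}=\phi(\|x_i-x_j\|)$. Let $D$ be diagonal with $D_{ii}=\sum_jW_{ij}$, and let $L=D-W$. The penalty of [2] on a projection matrix $B$ is $\operatorname{trace}\big((B^TS_nB)^{-1}B^TQ_nB\big)$, where

$$Q_n=\frac{XLX^T}{n(n-1)},\qquad S_n=\frac{XDX^T}{n(n-1)}. \tag{1}$$

### 2.2 Averages over Pairs

Let $h(x,z)$ be a measurable function, not necessarily symmetric, with values in a finite-dimensional real vector space. Its averages over all pairs and over $\ell$ disjoint pairs are

$$U_m(h)=\frac1{m(m-1)}\sum_{\substack{i,j\le m\\ i\ne j}}h(x_i,x_j),\qquad A_\ell(h)=\frac1\ell\sum_{i=1}^{\ell}h(x_{2i-1},x_{2i}). \tag{2}$$

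We write $Eh$ for $Eh(x,z)$. The terms of $A_\ell$ are independent, so for square integrable $h$,

$$E\|A_\ell(h-Eh)\|^2=\frac{E\|h-Eh\|^2}{\ell}\le\frac{E\|h\|^2}{\ell}. \tag{3}$$

Put

$$q(x,z)=\phi(\|x-z\|)\,x(x-z)^T,\qquad s(x,z)=\phi(\|x-z\|)\,xx^T,\qquad w(x,z)=xx^T.$$

We have $XLX^T=\sum_{i,j}W_{ij}x_i(x_i-x_j)^T$ and $XDX^T=\sum_{i,j}W_{ij}x_ix_i^T$. Hence, when $\phi(0)=1$,

$$Q_m=U_m(q),\qquad S_m=U_m(s)+\frac{U_m(w)}{m-1}. \tag{4}$$

## 3 Convergence of the Regularization

Our assumptions are those of [2].

**Conditions 3.1** *The kernel has $\phi(0)=1$ and $|\phi|\le1$, and $\mu=E\|x\|^4$ is finite.*

The moment condition is stated in [2] for $\|vec(xx^T)\,vec(xx^T)^T\|$, which equals $\|x\|^4$. The conditions give

$$E\|q\|^2\le 2E\|x\|^4+2\big(E\|x\|^2\big)^2\le4\mu,\qquad E\|s\|^2\le E\|w\|^2=\mu. \tag{5}$$

Thus $\bar Q=Eq$ and $\bar S=Es$ exist, and $EQ_n=\bar Q$. By Fubini's theorem they are the limits named in [2]:

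$$\bar Q=E\big(\varphi(x)xx^T\big)-E\big(x\eta(x)^T\big),\qquad \bar S=E\big(\varphi(x)xx^T\big),$$

where $\varphi(x)=\int\phi(\|z-x\|)\,dP_X(z)$ and $\eta(x)=\int\phi(\|z-x\|)\,z\,dP_X(z)$.

The first lemma below is all that the two root-n theorems need. The second follows from it and is used only for the pathwise rate.

**Lemma 3.1** *Let $h$ take values in a finite-dimensional space $V$, and let $\Psi:V\to[0,\infty)$ be convex. For $n\ge2\ell\ge2$ and $t>0$,*

$$E\Psi(U_n(h))\le E\Psi(A_\ell(h)),\qquad t\,P\Big(\sup_{m\ge n}\Psi(U_m(h))>t\Big)\le E\Psi(A_\ell(h)). \tag{6}$$

**Lemma 3.2** *If $h$ is real valued with $Eh=0$ and $Eh^2<\infty$, then $U_n(h)=O\big(\sqrt{\log\log n/n}\big)$ almost surely.*

Both lemmas are proved from first principles in Section 5.

**Theorem 3.1** *Under Conditions 3.1, $Q_n\to\bar Q$ almost surely. For every $n\ge2$ and $c>0$,*

$$E\|Q_n-\bar Q\|^2\le\frac{12\mu}{n},\qquad P\Big(\sup_{m\ge n}\|Q_m-\bar Q\|>\frac c{\sqrt n}\Big)\le\frac{12\mu}{c^2}. \tag{7}$$

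*Proof.* Apply Lemma 3.1 with $h=q-\bar Q$, $\Psi=\|\cdot\|^2$, $t=c^2/n$ and $\ell=\lfloor n/2\rfloor\ge n/3$. By (3) and (5), $E\Psi(A_\ell(h))\le4\mu/\ell\le12\mu/n$, which gives (7). Taking $c=\varepsilon\sqrt n$ shows that $P(\limsup_m\|Q_m-\bar Q\|>\varepsilon)\le12\mu/(n\varepsilon^2)$ for every $n$. This probability is therefore zero for each $\varepsilon>0$. ∎

**Theorem 3.2** *Under Conditions 3.1, $S_n\to\bar S$ almost surely, and both bounds in (7) hold with $S$ in place of $Q$.*

*Proof.* Keep $\ell$ and $t$, and take $h=(s-\bar S,\,w)$ and $\Psi(u,v)=2\|u\|^2+2\|v\|^2/\ell^2$. For $m\ge n$ we have $m-1\ge\ell$, so (4) gives $\|S_m-\bar S\|^2\le\Psi(U_m(h))$. By convexity, $E\|A_\ell(w)\|^2\le\mu$. With (3) and (5), this gives $E\Psi(A_\ell(h))\le2\mu/\ell+2\mu/\ell^2\le12\mu/n$. Lemma 3.1 yields both bounds, and almost sure convergence follows as before. ∎

**Theorem 3.3** *Under Conditions 3.1, almost surely*

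$$\|Q_n-\bar Q\|+\|S_n-\bar S\|=O\big(\sqrt{\log\log n/n}\big).$$

*Proof.* Apply Lemma 3.2 to each entry of $q-\bar Q$, $s-\bar S$ and $w-Ew$, and substitute in (4). The last term of (4) is then $O(1/n)$ almost surely. ∎

## 4 An Example

This section shows that Theorem 3.3 is sharp. Nothing else in the paper depends on it.

Take $p=1$, $P(x=1)=1/3$ and $P(x=0)=2/3$, with the heat kernel $\phi(d)=e^{-d^2}$. Conditions 3.1 hold. Write $a=e^{-1}$ and let $\bar x_n$ be the sample mean. Counting pairs gives

$$Q_n=\frac n{n-1}\,a\bar x_n(1-\bar x_n),\qquad S_n=\frac n{n-1}\,\bar x_n\big(\bar x_n+a(1-\bar x_n)\big).$$

Each has the form $G(\bar x_n)+O(1/n)$ for a polynomial $G$. Its limit is $G(1/3)$, and $G'(1/3)$ equals $a/3$ for $Q_n$ and $(2+a)/3$ for $S_n$.

Khinchin's law of the iterated logarithm [10] states that, for Bernoulli trials with success probability $\theta\in(0,1)$,

$$\limsup_n\sqrt{\frac{n}{\log\log n}}\;|\bar x_n-\theta|=\sqrt{2\theta(1-\theta)}\quad\text{almost surely.}$$

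The right side is $2/3$ for $\theta=1/3$. Hence, almost surely,

$$\limsup_n\sqrt{\frac n{\log\log n}}\,|Q_n-\bar Q|=\frac{2a}9,\qquad \limsup_n\sqrt{\frac n{\log\log n}}\,|S_n-\bar S|=\frac{2(2+a)}9.$$

In particular, with probability one neither error is $O(n^{-1/2})$.

## 5 Proofs of Lemmas

**Proof of Lemma 3.1** Write $U_m=U_m(h)$ and $A=A_\ell(h)$, and let $m\ge n$. For a permutation $\pi$ of $\{1,\ldots,m\}$, let $A^\pi$ be $A$ with each $x_i$ replaced by $x_{\pi(i)}$. As $\pi$ varies, every ordered pair of distinct indices occurs equally often, so $U_m$ is the average of the $A^\pi$.

Let $F$ be an event that is unchanged by permutations of $x_1,\ldots,x_m$. Then $(A^\pi,1_F)$ has the same law as $(A,1_F)$, and convexity gives

$$E\big(\Psi(U_m)1_F\big)\le\frac1{m!}\sum_\pi E\big(\Psi(A^\pi)1_F\big)=E\big(\Psi(A)1_F\big). \tag{8}$$

The sure event gives the first inequality in (6).

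For the second, fix $N\ge n$, and let $F_m$ be the event that $m$ is the *last* index in $[n,N]$ with $\Psi(U_m)>t$. This event is determined by $U_m,\ldots,U_N$, all of which are symmetric in $x_1,\ldots,x_m$, so (8) applies to it. The $F_m$ are disjoint, and therefore

$$t\,P\Big(\max_{n\le m\le N}\Psi(U_m)>t\Big)\le\sum_{m=n}^NE\big(\Psi(U_m)1_{F_m}\big)\le\sum_{m=n}^NE\big(\Psi(A)1_{F_m}\big)\le E\Psi(A).$$

Now let $N\to\infty$. ∎

This completes the proof of Theorems 3.1 and 3.2.

**Proof of Lemma 3.2** By scaling, assume $Eh^2\le1$. For $\lambda>0$, write $\lambda h=f+g$ with $f=\min(\lambda h,1)$, so that $0\le g\le\lambda|h|\,1_{\{\lambda|h|>1\}}$. The inequality $e^{\min(u,1)}\le1+u+u^2$ holds for all real $u$, and gives $Ee^f\le1+\lambda^2\le e^{\lambda^2}$.

Apply Lemma 3.1 to the pair $(f,g)$, with $t=1$ and

$$\Psi(u,v)=e^{\ell(u-2\lambda^2)}+|v|/\lambda^2 .$$

This convex function exceeds $1$ whenever $u+v>3\lambda^2$. By independence, $Ee^{\ell A_\ell(f)}=(Ee^f)^\ell\le e^{\ell\lambda^2}$. Hence

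$$P\Big(\sup_{m\ge2\ell}U_m(h)>3\lambda\Big)\le e^{-\ell\lambda^2}+E\Big(|h|\,\lambda^{-1}1_{\{\lambda^{-1}<|h|\}}\Big). \tag{9}$$

For $r\ge2$, take $\ell=2^r$ and $\lambda=\lambda_r=(2^{1-r}\log r)^{1/2}$. The first term on the right of (9) is $r^{-2}$. Since $\lambda_{r+1}/\lambda_r\le(\log3/\log4)^{1/2}<0.9$, those $\lambda_r^{-1}$ that lie below $|h|$ sum to at most $10|h|$. The second terms therefore sum to at most $10Eh^2$.

By the Borel–Cantelli lemma, almost surely, for all large $r$ and all $m$ with $2^{r+1}\le m<2^{r+2}$,

$$U_m(h)\le3\lambda_r\le3\sqrt{8\log(\log_2m)/m}.$$

The same argument applies to $-h$. ∎

**Remark 5.1** The statements of the lemmas follow from known theory. The first inequality in (6) is Hoeffding's [8]; see also [13]. The second follows from it by [1] and the reverse maximal inequality, whose proof in [14, Theorem 5.1] also uses a last crossing time. The analogue of the tail bound in (7) for sample means is [14, Theorem 2.2]. The strong law for U-statistics is due to Hoeffding [9], and their law of the iterated logarithm is in [15]. Truncation and geometric blocks are the standard devices for such laws [4, 5], and [12] combines geometric blocks with a reverse maximal inequality. The bound on $Ee^f$ is of the type used by Catoni [3].

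## 6 Conclusion

The convergence of the manifold regularization for SIR follows from the single comparison (8). A quadratic $\Psi$ gives the almost sure convergence and the root-n rate of both matrices, with an explicit constant and under the original conditions. An exponential plus an absolute value gives the pathwise rate $\sqrt{\log\log n/n}$, which a two-point distribution attains.
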